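\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\KL{{\rm KL}}
\def\K{{\mathcal K}}
\def\T{{\mathcal T}}
\def\G{{\mathcal G}}
\def\R{{\mathbb R}}
\def\ep{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A Sharp Cube-Root Minimax Bound for Benchmarking\\
Fay--Herriot Posteriors to Regional Totals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}
Benchmarking changes a posterior so that it reproduces given aggregates, and entropic tilting makes the smallest such change in Kullback--Leibler divergence. We ask how small the choice of prior can make this cost. We consider Gaussian area-level models with $m$ areas, a regular design, and a fixed number of linear benchmarks that the regression cannot absorb, as when regions outnumber regression coefficients. For internal benchmarks, we add the expected cost to the lack of fit of the prior and take the worst case over normal random effects of bounded variance. Over all proper priors with conditionally i.i.d.\ random effects, the minimax value is asymptotic to an explicit constant times $m^{1/3}$, and the normal model attains it. When the data contain no random effects, we also find the cost to first order for symmetric scale families whose hyperprior has polynomial mass near zero. Its order changes at tail indices two and four, and is $(m/\log m)^{1/2}$ for the horseshoe. In the same setting, tilting the normal model widens the credible intervals by an unbounded factor.

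\bigskip\noindent
{\bf Key words}: entropic tilting; horseshoe prior; minimax lower bound; small area estimation

\section{Introduction}

Small area models improve noisy direct estimates by shrinking them toward a regression fit. In the Fay--Herriot model \citep{fh}, the amount of shrinkage is set by the variance of the area random effects. The gain is largest when the covariates explain nearly all variation between areas. This situation has motivated tests for the presence of random effects \citep{dhm,mrd}, as well as spike-and-slab and global-local priors for them \citep{dm,tang,bp}.

Published estimates must often add up to given regional or national figures. \cite{wfq} and \cite{bdg} derived benchmarked linear predictors, and \cite{dgsm} derived benchmarked Bayes estimators. For point estimation the price is small: \cite{sg} showed that the mean squared error increases by $O(m^{-1})$, where $m$ is the number of areas.

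Other methods benchmark the whole posterior. \cite{zb} build the constraint into the Bayesian model, and \cite{b1,b2} construct priors supported on the constraint set. \cite{jv} and \cite{skk} keep the model and select the benchmarked distribution closest to its posterior in Kullback--Leibler (KL) divergence. This is the entropically tilted posterior. \cite{skk} apply it with normal and horseshoe random effects. Their Theorem~1 states that the divergence is $O(m^{-1})$, and they report that tilting largely preserves the length of credible intervals.

The $O(m^{-1})$ statement relies on a bounded tilting parameter and does not hold in general, as we explain in Section~\ref{sec:ET}. We therefore ask what the best attainable bound is, if the analyst may choose the distribution of the random effects and its hyperprior. We consider a fixed number of linear benchmarks that cannot all be met by moving the regression coefficients, and we obtain three results under regular designs.

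First, we prove a lower bound for every proper prior with conditionally i.i.d.\ random effects. Such priors may be skewed or nonparametric and may depend on $m$. If the data contain no random effects, the divergence plus the lack of fit of the prior is at least of order $m^{1/3}$. For internal benchmarks this yields an exact minimax constant, which the normal model attains.

Second, for the same data and for hyperpriors with polynomial mass near zero, we find the divergence to first order for symmetric scale families. All Student $t$ priors and the horseshoe are covered. Tail indices below four lead to a strictly larger power of $m$.

Third, we identify the mechanism under light tails. The tilted posterior meets the benchmark by creating a random effect variance of order $m^{-1/3}$ that is absent from the data. In the normal model this changes the order of the credible interval lengths.

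To our knowledge, no lower bound over priors and none of these rates has appeared before. The proofs use the duality for entropic tilting \citep{cs,tw} and first-moment bounds on integrated likelihoods in the tradition of \cite{schwartz}. The weights in those bounds are modeled on the chi-square and threshold tests of signal detection \citep{is}. The truncation level for heavy tails is familiar from the analysis of the horseshoe likelihood by \cite{vdp}.

Section~2 describes the setting and gives the lower bound. Section~3 treats light-tailed and heavy-tailed models, and Section~4 contains concluding remarks. The proofs are in the Appendix.

\section{A Lower Bound for Bayesian Benchmarking}

\subsection{Area-level models with general random effects}

For $i=1,\dots,m$, let $y_i$ be a direct estimate with known variance $D_i$, and let $x_i\in\R^p$ be covariates whose first entry is one. The analyst uses the model
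\begin{equation}\label{model}
y_i|\theta_i\overset{\rm ind}{\sim}N(\theta_i,D_i),\qquad
\theta_i=x_i^\top\beta+v_i,\qquad
v_i|\beta,G\overset{\rm iid}{\sim}G,\qquad (\beta,G)\sim\Pi .
\end{equation}
Here $G$ is a distribution on $\R$ and $\Pi$ is any proper prior. The prior may depend on $m$ and on the design, but not on the data. We write $p_\Pi$ for the marginal density of $y$ and $f$ for the posterior.

The data follow the law $P_A$, with density $p_A$, under which $y_i\sim N(x_i^\top\beta_0,D_i+A)$ independently for a fixed $\beta_0$. Thus $P_0$ has no random effects. We measure the lack of fit of the prior to $P_0$ by the log Bayes factor
\[
L=\log\{p_0(y)/p_\Pi(y)\}.
\]

\subsection{The cost of benchmarking}\label{sec:ET}

Let $w_i=a_i/m\in\R^J$ be weights, with $J$ and $p$ fixed. A distribution $g$ is \emph{benchmarked} if $\sum_iw_iE_g[\theta_i]=C$. The target $C$ may be nonrandom or a function of $y$. We define the \emph{cost} as
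\[
\K=\inf\{\KL(g|f):g\text{ is benchmarked}\},\qquad \KL(g|f)=\int\log(dg/df)\,dg .
\]
The Gibbs inequality $\KL(g|f)\ge E_g[\Phi]-\log E_f[e^\Phi]$ gives
\begin{equation}\label{dual}
\K\ge\sup_{\gamma\in\R^J}\Big\{\gamma^\top C-\log E_f\exp\Big(\gamma^\top\sum_iw_i\theta_i\Big)\Big\}.
\end{equation}
If the supremum is attained, equality holds. The minimizer is then the tilted posterior $\hat g\propto\exp(\gamma^\top\sum_iw_i\theta_i)f$ at the optimal $\gamma$.

We assume the following throughout, and write $\av{\cdot}$ for limiting averages over areas.
\begin{itemize}
\item[(C1)] The points $(x_i,a_i,D_i)$, which may depend on $m$, lie in a fixed compact subset of $\R^p\times\R^J\times(0,\infty)$. Their empirical distribution converges weakly. The matrices $\av{xx^\top}$ and $\av{aa^\top}$ are positive definite. With $\Gamma=\av{xa^\top}$, we have $m^{-1}\sum_ix_ia_i^\top-\Gamma=o(\sqrt{\log m/m})$.
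\item[(C2)] The subspace $\T=\{t\in\R^J:\Gamma t=0\}$ is not $\{0\}$.
\item[(C3)] Under $P_0$, $Z=\sqrt m\,(C-\sum_iw_ix_i^\top\beta_0)=O_p(1)$.
\end{itemize}
The rate in (C1) holds almost surely for bounded i.i.d.\ designs. Condition (C2) says that some combination of the benchmarks is out of reach of the regression, and it holds whenever $J>p$. Condition (C3) holds for the internal benchmark $C=\sum_iw_iy_i$, and for external benchmarks with error $O(m^{-1/2})$.

Let $|\cdot|$ be the Euclidean norm, and put
\[
\kappa=\av{D^{-2}},\qquad \|t\|^2=\av{(a^\top t)^2},\qquad
Q(z)=\max_{t\in\T,\ \|t\|=1}(t^\top z)^2,\qquad Q=Q(Z).
\]
For the internal benchmark, $Z$ converges in law under $P_0$ to $Z_\infty\sim N(0,\av{Daa^\top})$. Hence $Q$ is bounded away from zero in probability. If all $D_i$ equal $D$, then $Q(Z_\infty)/D$ is chi-square with $\dim\T$ degrees of freedom.

The proof of the $O(m^{-1})$ bound in \cite{skk} asserts that $\gamma=O(1)$. In their closed-form normal example, however, a discrepancy of order $m^{-1/2}$ already gives $\gamma$ of order $m^{1/2}$. The results below show that the cost can diverge. This also happens for a constraint of exactly the form in their theorem, $\sum_iw_iE_g[\theta_i-C_1]=0$. Take $x_i=1$, a constant $C_1\ne\beta_0$ and $w_i=(-1)^i/m+m^{-3/2}$. Then Theorem~\ref{thm:light} applies with $Q=(C_1-\beta_0)^2$.

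\subsection{The cube-root bound}

\begin{thm}\label{thm:lower}
Assume (C1)--(C3). For every sequence of priors in \eqref{model}, under $P_0$,
\[
\K+L\ \ge\ m^{1/3}\Big\{\tfrac34\,\kappa^{1/3}Q^{2/3}-o_p(1)\Big\}.
\]
\end{thm}

The term $L$ cannot be dropped. A very diffuse prior nearly returns the direct estimates, which meet an internal benchmark but borrow no strength. For the priors satisfying (H1) in Section~3, $L$ is only $O_p(\log m)$.

The constant has a simple interpretation. Random effects of variance $\tau^2$ can absorb the discrepancy at a cost of about $Q/(2\tau^2)$, while the likelihood charges about $m\kappa\tau^4/4$ for that variance. The bound is the minimum of the sum. The theorem says that no other shape of $G$, and no mixture over shapes, does better.

The next result shows that the bound is sharp and that $A=0$ is least favorable.

\begin{thm}\label{thm:minimax}
Assume (C1) and (C2), let $C=\sum_iw_iy_i$, and fix $0\le\bar A<\infty$. With the infimum taken over all priors in \eqref{model},
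\[
\lim_{m\to\infty}m^{-1/3}\inf_\Pi\sup_{0\le A\le\bar A}
\big\{E_A[\K]+\KL(p_A|p_\Pi)\big\}
=\tfrac34\,\kappa^{1/3}E\big[Q(Z_\infty)^{2/3}\big].
\]
The limit is attained by $G=N(0,\tau^2)$ with any hyperprior satisfying (H1) below. For this model, $\sup_{A\le\bar A}\KL(p_A|p_\Pi)=O(\log m)$.
\end{thm}

If $A=O(m^{-1/2})$, then $P_A$ is contiguous to $P_0$, because $E_0[(p_A/p_0)^2]=\prod_i(1-A^2/D_i^2)^{-1/2}$ is bounded. All our statements in $P_0$-probability therefore remain true for random effects of this size.

\section{Illustrative Models and Exact Costs}

A \emph{scale model} has $v_i=\tau\xi_i$, where the $\xi_i$ are i.i.d.\ copies of a fixed, nondegenerate, symmetric variable $\xi$. Normal scale mixtures $\xi$ with a fixed mixing law give the general Fay--Herriot model of \cite{skk}. We take $\beta$ and $\tau$ independent with fixed proper priors, where $\beta$ has a positive continuous density. For $\tau$ we consider two cases.
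\begin{itemize}
\item[(H1)] Apart from a possible atom at zero, $\tau$ has a positive continuous density on $(0,\infty)$ that is bounded below by a power of $\tau$ near zero. The half-Cauchy prior is an example. In this case we set $s_0=0$.
\item[(H2)] $\tau^2\sim{\rm IG}(n_0,s_0)$, with density proportional to $u^{-n_0-1}e^{-s_0/u}$ and $n_0,s_0>0$.
\end{itemize}
In a scale model, $f$ has a finite moment generating function and its support has convex hull $\R^m$. Hence, for large $m$, the supremum in \eqref{dual} is attained and $\hat g$ exists. We regard $f$ and $\hat g$ as joint distributions of $(\theta,\beta,\tau)$, which does not change their divergence.

\subsection{Light-tailed random effects}

\begin{thm}\label{thm:light}
Assume (C1)--(C3) and a scale model with (H1) or (H2). Suppose that $E[\xi^2]=1$ and $P(|\xi|>x)=O(x^{-4})$. Then, under $P_0$,
\[
m^{-1/3}\K=\tfrac34\,\kappa^{1/3}\big\{(Q+2s_0)^{2/3}-(2s_0)^{2/3}\big\}+o_p(1).
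\]
Moreover, for every $\epsilon>0$, both
\[
f\Big(\big|m^{1/3}\tau^2-(2s_0/\kappa)^{1/3}\big|>\epsilon\Big)
\quad\text{and}\quad
\hat g\Big(\big|m^{1/3}\tau^2-\{(Q+2s_0)/\kappa\}^{1/3}\big|>\epsilon\Big)
\]
converge to zero in probability.
\end{thm}

Under (H1), every such model attains the bound of Theorem~\ref{thm:lower}. If the prior has an atom at $\tau=0$, internal benchmarking makes the probability of that atom vanish, although it is the true model. Under (H2), tilting moves $\tau^2$ as if $Q/2$ had been added to the prior scale $s_0$. This is a large relative change when $s_0$ is small.

\begin{cor}\label{cor:ci}
Assume (C1)--(C3), (H1) and $\xi\sim N(0,1)$. Under $P_0$, the equal-tailed $95\%$ credible intervals for the $\theta_i$ under $f$ have average length $O_p\{(\log m/m)^{1/4}\}$. Simultaneously for all $i$, every $95\%$ credible interval under $\hat g$ has length at least
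\[
m^{-1/6}\big\{2z_{0.975}(Q/\kappa)^{1/6}-o_p(1)\big\},
\]
where $z_{0.975}$ is the standard normal quantile.
\end{cor}

\subsection{Heavy-tailed random effects}

Now suppose that
\begin{equation}\label{tail}
P(|\xi|>x)\sim c_\xi x^{-\alpha}\quad(x\to\infty),\qquad c_\xi>0,\quad 0<\alpha<4,
\end{equation}
with the normalization $E[\xi^2]=1$ when $\alpha>2$. The horseshoe \citep{cps} has $\alpha=1$. For $\alpha>2$, put
\[
\kappa_\alpha=\alpha c_\xi\av{D^{-\alpha/2}}\Big(\frac{\alpha+2}{2\alpha}\Big)^{\alpha/2}.
\]
For $\alpha<2$, put
\[
\psi_\alpha(z)=\alpha\int_0^1\frac{\cosh(zx)-1}{x^{1+\alpha}}\,dx,\qquad
H_\alpha(t)=\big\langle D^{-\alpha/2}\{\psi_\alpha(\sqrt D\,a^\top t)-1\}\big\rangle .
\]

\begin{thm}\label{thm:heavy}
Assume (C1)--(C3) and a scale model with (H1) and \eqref{tail}. Then $\K/k=\varphi_\alpha(Z)+o_p(1)$ under $P_0$, where
\begin{align*}
2<\alpha<4:\quad&k=\Big\{\frac{m}{(\log m)^{\alpha/2}}\Big\}^{2/(\alpha+2)},
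&\varphi_\alpha(z)&=\frac{\alpha+2}{2\alpha}\{\kappa_\alpha^2Q(z)^\alpha\}^{1/(\alpha+2)};\\
\alpha=2:\quad&k=\frac{\sqrt m}{\log m},
&\varphi_2(z)&=2\{\av{D^{-1}}Q(z)\}^{1/2};\\
0<\alpha<2:\quad&k=\Big(\frac{m}{\log m}\Big)^{1/2},
&\varphi_\alpha(z)&=\max\{t^\top z:t\in\T,\ H_\alpha(t)\le0\}.
\end{align*}
\end{thm}

Heavy tails are expensive because raising $\tau$ also predicts outlying areas, and the data contain none. For $\alpha<4$, the likelihood penalizes these missing outliers more than it penalizes the extra variance.

\subsection{Two regions and the Monte Carlo algorithm}

Take $x_i=1$, $D_i=1$ and two regions of $m/2$ areas. Benchmark the regional means to their direct estimates $\bar y_1$ and $\bar y_2$. Then $Q=\zeta^2$, where $\zeta=\sqrt m(\bar y_1-\bar y_2)/2$ is standard normal under $P_0$. Table~\ref{tab} evaluates Theorems~\ref{thm:light} and~\ref{thm:heavy}. The horseshoe constant is the positive root of $\psi_1(z)=1$.

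\begin{table}[htb]
\caption{First-order cost for two regions under $P_0$ and (H1). Decimal constants are rounded.\label{tab}}
\begin{center}
\begin{tabular}{ll}
\hline
Prior for the random effects & Cost $\K$\\
\hline
Normal, Laplace, $t_\alpha$ with $\alpha\ge4$ & $\frac34|\zeta|^{4/3}\,m^{1/3}$\\
$t_3$ & $0.82\,|\zeta|^{6/5}\,m^{2/5}(\log m)^{-3/5}$\\
$t_2$ & $2\,|\zeta|\,m^{1/2}(\log m)^{-1}$\\
Horseshoe, Cauchy & $1.38\,|\zeta|\,m^{1/2}(\log m)^{-1/2}$\\
\hline
\end{tabular}
\end{center}
\end{table}

These costs also limit Algorithm~1 of \cite{skk}, which reweights $S$ draws from $f$. Reweighting can meet the benchmark only if some draw satisfies $\gamma^\top(\sum_iw_i\theta_i-C)\ge0$, where $\gamma$ is the maximizer in \eqref{dual}. By Markov's inequality, this has conditional probability at most $Se^{-\K}$, whatever the dependence between the draws. Thus $\log S$ must be of order at least $m^{1/3}$ for the normal model and $(m/\log m)^{1/2}$ for the horseshoe. This is an instance of the link between divergence and importance sample size studied by \cite{cd}.

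\section{Concluding remarks}

Under (C1)--(C3), no choice of the random effect distribution can both fit data without random effects and make benchmarking cheap. To escape the bound one has to leave the setting. One way is to add covariates so that (C2) fails, as in the augmented models of \cite{wfq} and \cite{bdg}. Another is to let the prior depend on the constraints through dependent random effects, as in \cite{b1}.

Our results do not cover a single national benchmark with positive weights, which the intercept can absorb. They therefore do not conflict with the simulations of \cite{skk}. They are first-order asymptotic statements, and convergence may be slow for heavy tails. Count models, improper priors and a growing number of benchmarks are left open.

\appendix
\section*{Appendix A1: Preliminaries}

By translation we take $\beta_0=0$. By moving a median of $G$ into the intercept, we assume that zero is a median of $G$. Scale models are left unchanged. Probabilities refer to $P_0$ except in Appendix~A3. Let $X$ be the design matrix. For $h\in\R^m$ and a set $U$ of hyperparameters, put
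\[
\ell_i(\theta)=\exp\Big(\frac{y_i\theta-\theta^2/2}{D_i}\Big),\qquad
N_U(h)=\int1_U\prod_ie^{h_i\theta_i}\ell_i(\theta_i)\,d\Pi ,
\]
where the integral is over the joint prior of $(\theta,\beta,G)$. We omit $U$ when it is the whole space. Then $L=-\log N(0)$ and $E_0[N(0)]=1$.

Let $k=m^{1/3}$, except in Appendix~A6, where $k$ is as in Theorem~\ref{thm:heavy}. Put $\delta=k/\sqrt m$ and $h_i(t)=\delta a_i^\top t$. A benchmarked $g$ has $E_g[h(t)^\top\theta]=k\,t^\top Z$, and \eqref{dual} becomes
\begin{equation}\label{dual2}
(\K+L)/k\ge\sup_{t\in\R^J}\{t^\top Z-k^{-1}\log N(h(t))\},
\end{equation}
with equality in scale models. We use two devices repeatedly.

\medskip\noindent
\emph{Covering.} Suppose that $Y\le\varphi_j(Z)+o_p(1)$ for each member of a family of continuous functions whose infimum $\varphi$ is continuous. Then $Y\le\varphi(Z)+o_p(1)$. Indeed, $Z$ is tight, and on a compact set the minimum of finitely many $\varphi_j$ approximates $\varphi$ uniformly. The same applies to lower bounds and suprema.

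\medskip\noindent
\emph{Projection.} Fix $t\in\T$, and let $h$ be the residual from regressing $h(t)$ on $X$. By (C1) and $\delta\le(\log m)^{-1/2}$, we have $|h-h(t)|=o(1)$ and
\begin{equation}\label{proj}
X^\top h=0,\qquad h_i=\delta\{a_i^\top t+o(1)\}\quad\text{uniformly in }i .
\end{equation}
Since $N_U(h)$ is a function of $(y_i+D_ih_i)_{i\le m}$, the laws of $N_U(h)$ and $N_U(h(t))$ differ by $o(1)$ in total variation. To bound $N_U(h(t))$ in probability by nonrandom quantities, we may therefore use $h$ instead.

\begin{lem}\label{lem:first}
Fix $q\in(0,1)$. There are constants $B,c>0$ such that the following holds with $\G=\{(\beta,G):|\beta|\le B,\ G(|v|>B)\le q\}$. Let $U$ be nonrandom and let $h$ satisfy \eqref{proj}. Let $\omega_i\ge0$ be functions such that $\Omega=\prod_i\omega_i(y_i)>0$ with probability tending to one, and put $\chi_i(\theta)=E_0[\omega_i(y_i)\ell_i(\theta)]$. Then
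\[
N_U(h)\le O_p(e^{-cm})+O_p(1)\,\frac{\Pi(U)}{\Omega}
\sup_{U\cap\G}\prod_i\int e^{h_iv}\chi_i(x_i^\top\beta+v)\,G(dv).
\]
\end{lem}

\begin{proof}
The second term bounds $N_{U\cap\G}(h)$, by Fubini's theorem, Markov's inequality and $h^\top X\beta=0$. It remains to bound $N_{\G^c}(h)$. Put $\Theta=\{\theta:\sum_i\theta_i^2/D_i\le25m\}$.

By (C1), there is $c_0>0$ such that, for each $\beta$, at least $c_0m$ indices have $|x_i^\top\beta|\ge c_0|\beta|$. Since zero is a median of $G$, each of them has $|\theta_i|\ge c_0|\beta|$ with conditional probability at least $1/2$. Hoeffding's inequality gives $\Pi(\Theta|\beta,G)\le e^{-c_1m}$ whenever $|\beta|$ exceeds a large constant $B_1$. Suppose instead that $|\beta|\le B_1$ and $G(|v|>B)>q$, with $B$ sufficiently large. Then each $|\theta_i|$ exceeds $B/2$ with conditional probability at least $q$, and a bound of the same form follows.

On $\Theta$ we have $h^\top\theta=o(m)$, and $E_0[\prod_i\ell_i(\theta_i)]=1$. So the contribution of $\Theta$ to $N_{\G^c}(h)$ has expectation at most $e^{-c_1m+o(m)}$. With probability tending to one, $\sum_i(y_i+D_ih_i)^2/D_i\le4m$. On that event, the Cauchy--Schwarz inequality bounds the integrand outside $\Theta$ by $e^{10m-25m/2}$.
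\end{proof}

\section*{Appendix A2: Proof of Theorem~\ref{thm:lower}}

Here $\delta=m^{-1/6}$. Put $M=\log m$ and $V(G)=\min_\mu\int_{|v|\le4M}(v-\mu)^2G(dv)$.

\begin{lem}\label{lem:upper}
For fixed $t\in\T$ and $s\ge0$, and nonrandom $U$,
\[
N_U(h(t))\le O_p(e^{-cm})+\Pi(U)\exp\Big[\frac{k\kappa s^2}{4}
+\frac{k^2}{2}\sup_{U\cap\G}V(G)\{\|t\|^2-\kappa s+o(1)\}+o_p(k)\Big],
\]
where the $o(1)$ term is nonrandom and does not depend on $(\beta,G)$.
\end{lem}

\begin{proof}
Take $h$ as in \eqref{proj}, and apply Lemma~\ref{lem:first} with
\[
\omega_i(y)=1(|y|\le M)\,\frac{\phi(y;0,D_i-s\delta^2)}{\phi(y;0,D_i)},
\]
where $\phi(\cdot;0,D)$ is the $N(0,D)$ density. With probability tending to one, all the indicators equal one. The negative logarithm of the density ratio has mean $s^2\delta^4/(4D_i^2)+O(\delta^6)$ and variance $O(\delta^4)$. Hence $-\log\Omega=k\kappa s^2/4+o_p(k)$.

Put $\sigma_i=s\delta^2/D_i^2$. Dropping the indicator gives the first bound below, and using it gives the second:
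\[
\chi_i(\theta)\le e^{-\sigma_i\theta^2/2}\quad(\theta\in\R),\qquad
\chi_i(\theta)\le e^{-\theta^2/(6D_i)}\quad(|\theta|\ge3M).
\]
Fix $(\beta,G)\in\G$. Let $b_i=x_i^\top\beta$, and let $\mu$ be the mean of $G$ conditional on $|v|\le4M$. The intercept gives $\sum_ih_i=0$, so we may replace $e^{h_iv}$ by $e^{h_i(v-\mu)}$ in the product of Lemma~\ref{lem:first}.

For $|v|>4M$ and large $m$, the second bound gives $e^{h_i(v-\mu)}\chi_i(b_i+v)\le1$. For $|v|\le4M$, put $u=v-\mu$ and $\tilde h_i=h_i-\sigma_i(b_i+\mu)=h_i+O(\delta^2M)$. The first bound and $\delta M\to0$ give, uniformly,
\[
e^{h_iu}\chi_i(b_i+v)\le e^{\tilde h_iu-\sigma_iu^2/2}
\le1+\tilde h_iu+\tfrac12\{h_i^2-\sigma_i+O(\delta^3M)\}u^2 .
\]
The linear term integrates to zero over $|v|\le4M$. The product is therefore at most
\[
\exp\Big[\tfrac12V(G)\sum_i\{h_i^2-\sigma_i+O(\delta^3M)\}\Big],
\]
and the sum equals $k^2\{\|t\|^2-\kappa s+o(1)\}$.
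\end{proof}

Take $U$ to be the whole space and $s>\|t\|^2/\kappa$. The supremum in Lemma~\ref{lem:upper} is then eventually nonpositive. Letting $s\downarrow\|t\|^2/\kappa$ gives
\[
k^{-1}\log N(h(t))\le\|t\|^4/(4\kappa)+o_p(1)\qquad(t\in\T).
\]
Theorem~\ref{thm:lower} follows from \eqref{dual2} and covering, because
\[
\sup_{t\in\T}\Big\{t^\top z-\frac{\|t\|^4}{4\kappa}\Big\}
=\sup_{r\ge0}\Big\{r\sqrt{Q(z)}-\frac{r^4}{4\kappa}\Big\}
=\tfrac34\kappa^{1/3}Q(z)^{2/3}.
\]

\section*{Appendix A3: Proof of Theorem~\ref{thm:minimax}}

For the lower bound, take $A=0$ and any sequence of priors. We have $E_0[L]=\KL(p_0|p_\Pi)$. The negative part of $L$ has mean at most one, since $E_0[e^{-L}]=1$. Now apply Theorem~\ref{thm:lower} and Fatou's lemma to the nonnegative variable $\{\K+\max(L,0)\}/k$.

For the upper bound, use the normal model with (H1) and take any sequence $A=A_m\in[0,\bar A]$. Passing to a subsequence, we assume that $A$ converges. Put $L_A=\log(p_A/p_\Pi)$. For fixed $u\in\R^p$ and $\nu>0$, let
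\[
U=\{|\beta-u/\sqrt m|\le m^{-2},\ \ 0\le\tau^2-A-\nu/k\le m^{-2}\}.
\]
Then $-\log\Pi(U)=O(\log m)$. Construct $g$ by drawing $(\beta,\tau)$ from $\Pi(\cdot|U)$, and then drawing $\theta$ from its normal conditional posterior, tilted to meet the benchmark. The conditional tilt costs $d^\top\Sigma^{-1}d/2$, where
\[
d=\frac1{\sqrt m}\sum_i\frac{a_iD_i(y_i-x_i^\top\beta)}{D_i+\tau^2},\qquad
\Sigma=\frac1m\sum_i\frac{\tau^2D_i}{D_i+\tau^2}a_ia_i^\top .
\]
The chain rule for divergence gives
\begin{equation}\label{chain}
\K+L_A\le-\log\Pi(U)+\int\Big\{\log\frac{p_A(y)}{p(y|\beta,\tau)}
+\frac12d^\top\Sigma^{-1}d\Big\}\,\Pi(d\beta,d\tau|U).
\end{equation}
Under $P_A$ and uniformly on $U$, the log ratio has mean at most $k\kappa\nu^2/4+o(k)$ and variance $O(k)$.

If $A$ has a positive limit, then $E_A[d^\top\Sigma^{-1}d]=O(1)$. Letting $\nu\downarrow0$ shows that $E_A[\K+L_A]=o(k)$.

If $A\to0$, then $\Sigma\succeq\{1-o(1)\}(\nu/k)\av{aa^\top}$ and $d-(Z-\Gamma^\top u)\to0$ in $L^2$, uniformly on $U$. Also, $Z$ is centered normal with covariance tending to that of $Z_\infty$. Hence \eqref{chain} bounds $(\K+L_A)/k$ by $\varphi_{u,\nu}(Z)$ plus a term tending to zero in $L^1$, where
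\[
\varphi_{u,\nu}(z)=\frac{\kappa\nu^2}{4}
+\frac{(z-\Gamma^\top u)^\top\av{aa^\top}^{-1}(z-\Gamma^\top u)}{2\nu}.
\]
Thus $\limsup E_A[\K+L_A]/k\le E[\min\varphi_{u,\nu}(Z_\infty)]$, with the minimum over any finite set of pairs $(u,\nu)$. The quadratic form has minimum $Q(z)$ over $u$, so $\inf_{u,\nu}\varphi_{u,\nu}(z)=\frac34\kappa^{1/3}Q(z)^{2/3}$. Let the finite sets increase to a dense set and apply dominated convergence.

Finally, take $u=0$ and $\nu=0$ in $U$, and omit the tilt. The same calculation gives $E_A[L_A]=O(\log m)$ uniformly in $A\le\bar A$.

\section*{Appendix A4: An upper bound on the cost in scale models}

Suppose that $P(|\xi|>x)=O(x^{-\alpha})$ for some $\alpha>0$. Under (H1), the event
\[
\{|\beta|\le m^{-2},\ \ \tau\le m^{-2-2/\alpha},\ \ \max_i|\xi_i|\le m^{2/\alpha}\}
\]
has prior probability at least $m^{-O(1)}$. On it, $\sum_i\log\ell_i(\theta_i)=o_p(1)$ uniformly. Together with $E_0[N(0)]=1$, this gives
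\begin{equation}\label{L}
L=O_p(\log m)\qquad\text{under (H1)}.
\end{equation}

Now take nonrandom $\tau\to0$ with $\log(1/\tau)=O(\log m)$, and cutoffs $1\le M_i\le\log m$. Write $v=\tau\xi$, and let $E_v$ denote expectation over $\xi$ only. Put
\[
R_i(\eta)=E_v\big[\cosh\{(y_i/D_i+\eta)v\}\,e^{-v^2/(2D_i)};\ |v|\le M_i\big].
\]

\begin{lem}\label{lem:lower}
Let $F$ be a finite convex function on $\R^J$ with $F(t)/|t|\to\infty$ as $|t|\to\infty$. Suppose that
\[
k^{-1}\Big\{\sum_i\log R_i(\eta_i)-s_0/\tau^2\Big\}\to F(t)
\]
in probability, for each fixed $t\in\R^J$ and all nonrandom $\eta_i=\delta\{a_i^\top t+o(1)\}$ with $o(1)$ uniform in $i$. Then
\[
(\K+L)/k\le\sup_{t\in\T}\{t^\top Z-F(t)\}+o_p(1),\qquad L/k\le-F(0)+o_p(1).
\]
\end{lem}

\begin{proof}
Fix $u\in\R^p$ and put $b_i=x_i^\top u/\sqrt m$. In the integral $N(h(t))$, restrict $\beta$ to within $m^{-2}$ of $u/\sqrt m$, the scale to $[\tau,\tau(1+m^{-2})]$, and each $\xi_i$ to $|\tau\xi_i|\le M_i$. The hyperparameter window has prior mass at least $m^{-O(1)}e^{-s_0/\tau^2}$.

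On this set, replacing $\theta_i$ by $b_i+\tau\xi_i$ moves each coordinate by $O(m^{-2}\log m)$. This changes the log integrand by $o_p(1)(1+|t|)$. Also, $\sum_i\log\ell_i(b_i)=O_p(1)$ and $h(t)^\top b=k\,t^\top\Gamma^\top u+o(k)|t|$. By the symmetry of $\xi$, uniformly in $t\in\R^J$,
\[
k^{-1}\log N(h(t))\ge t^\top\Gamma^\top u+\hat F(t)-o_p(1)(1+|t|),
\]
where $\hat F(t)=k^{-1}\{\sum_i\log R_i(h_i(t)-b_i/D_i)-s_0/\tau^2\}$. Taking $t=0$ gives the bound on $L$.

The function $\hat F$ is convex and converges pointwise in probability to $F$. Such convergence of convex functions is uniform on compact sets \citep[convexity lemma]{pollard}. Convexity and the growth of $F$ confine the supremum over $t$ to a set that is bounded in probability. Equality in \eqref{dual2} therefore gives $(\K+L)/k\le F^*(Z-\Gamma^\top u)+o_p(1)$, where $F^*$ is the convex conjugate. Since $F$ is finite, Fenchel duality gives $\inf_uF^*(z-\Gamma^\top u)=\sup_{t\in\T}\{t^\top z-F(t)\}$. Covering completes the proof.
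\end{proof}

To verify the hypothesis we use the following facts. Suppose that $\max_i|\eta_i|M_i=O(1)$. Write $R_i=R_i(\eta_i)$, $z_i=y_i/D_i+\eta_i$ and $\lambda_i(v)=\cosh(z_iv)e^{-v^2/(2D_i)}-1$. Since $\cosh\ge1$ and $\tau\to0$, we have $R_i\ge1/2$ for large $m$. Moreover,
\begin{align}
R_i-1&=E_v[\lambda_i(v);|v|\le1]+E_v[\lambda_i(v);1<|v|\le M_i]-P(|v|>M_i),\label{split}\\
E_0[R_i-1]&=\Psi_i(\eta_i):=E_v[\cosh(\eta_iv)-1;|v|\le M_i]-P(|v|>M_i).\label{Psi}
\end{align}
For fixed $r\ge1$, Taylor's theorem and the normal moment generating function give, uniformly in $i$,
\begin{equation}\label{norms}
\begin{aligned}
\big\|\lambda_i(v)-\tfrac12v^2(z_i^2-D_i^{-1})\big\|_{L^r}&=O(v^4)&&(|v|\le1),\\
\|\lambda_i(v)\|_{L^r}&=O\big(e^{(r-1)M_i^2/(2D_i)}\big)&&(|v|\le M_i).
\end{aligned}
\end{equation}

\section*{Appendix A5: Proofs of Theorem~\ref{thm:light} and Corollary~\ref{cor:ci}}

Put
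\[
F_\nu(t)=\frac{\nu\|t\|^2}{2}-\frac{\kappa\nu^2}{4}-\frac{s_0}{\nu},\qquad
\varphi(z)=\tfrac34\kappa^{1/3}\{Q(z)+2s_0\}^{2/3},
\]
with $F_0$ defined as the limit when $\nu\downarrow0$.

\medskip\noindent
\emph{Upper bound.} Fix $\nu>0$, and take $\tau^2=\nu/k$ and $M_i=(\log m)^{1/4}$. Then
\[
P(|v|>1)=O(\tau^4),\qquad P(|v|>M_i)=o(\tau^4),\qquad E_v[\min(v^2,v^4)]=o(\tau^2).
\]
By \eqref{split}--\eqref{norms} and Minkowski's inequality, $R_i-1=\tau^2(z_i^2-D_i^{-1})/2+o(\tau^2)$ in $L^3$, and $\Psi_i(\eta_i)=\eta_i^2\tau^2/2+o(\tau^4)$. Expanding the logarithm to second order gives
\[
E_0[\log R_i]=\frac{\eta_i^2\tau^2}{2}-\frac{\tau^4}{4D_i^2}+o(\tau^4),\qquad
{\rm Var}(\log R_i)=O(\tau^4).
\]
The $R_i$ are independent, so Lemma~\ref{lem:lower} applies with $F=F_\nu$. Its bound is $(Q+2s_0)/(2\nu)+\kappa\nu^2/4$. Minimizing over $\nu$ by covering, we obtain
\begin{equation}\label{ub}
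(\K+L)/k\le\varphi(Z)+o_p(1),\qquad L/k\le\varphi(0)+o_p(1).
\end{equation}

\noindent
\emph{Lower bound.} Choose $q<P(\xi\ne0)$ in Lemma~\ref{lem:first}. Then $\tau$ is bounded on $\G$, and $V(G)=\tau^2\{1+o(1)\}$ uniformly there. Let $I\subset[0,\infty)$ be a finite union of closed intervals, one of them unbounded. We claim that, for $t\in\T$,
\begin{equation}\label{slice}
k^{-1}\log N_{\{k\tau^2\in I\}}(h(t))\le\sup_{\nu\in I}F_\nu(t)+o_p(1).
\end{equation}
Cut $I$ into finitely many short intervals $[s,s']$ and a half-line $[s,\infty)$. Apply Lemma~\ref{lem:upper} to each piece, with $s$ its left endpoint. On the short intervals, use $\log\Pi(k\tau^2\le s')\le-ks_0/s'+o(k)$. On the half-line, once $\kappa s>\|t\|^2$, the bound is $s\|t\|^2/2-\kappa s^2/4$, which tends to $-\infty$ as $s\to\infty$. Refining the partition proves \eqref{slice}.

For $z\in\R^J$, let $\nu_z=[\{Q(z)+2s_0\}/\kappa]^{1/3}$. Choose $t_z\in\T$ with $\|t_z\|=\sqrt{Q(z)}/\nu_z$ and $t_z^\top z=Q(z)/\nu_z$, taking $t_z=0$ if $Q(z)=0$. The function $\nu\mapsto F_\nu(t_z)$ has derivative zero at $\nu_z$ and second derivative at most $-\kappa/2$. Hence
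\begin{equation}\label{saddle}
F_\nu(t_z)\le t_z^\top z-\varphi(z)-\kappa(\nu-\nu_z)^2/4 .
\end{equation}
By \eqref{dual2}, \eqref{slice}, \eqref{saddle} and covering, both bounds in \eqref{ub} are equalities up to $o_p(1)$. Subtracting them gives the formula for $\K$.

\medskip\noindent
\emph{Concentration.} Let $U_z=\{|k\tau^2-\nu_z|\ge\epsilon/2\}$ and $\Delta=\kappa\epsilon^2/16$. With $z=0$, \eqref{slice} and \eqref{saddle} give $f(U_0)=N_{U_0}(0)/N(0)\le e^{-k\Delta+o_p(k)}$.

For $\hat g$, apply the Gibbs inequality with $\Phi=h(t_z)^\top\theta+k\Delta1_{U_z}$. By \eqref{slice} and \eqref{saddle},
\[
(\K+L)/k\ge\varphi(z)+t_z^\top(Z-z)+\Delta\,\hat g(U_z)-o_p(1).
\]
With \eqref{ub}, this gives $\Delta\,\hat g(U_z)\le\varphi(Z)-\varphi(z)-t_z^\top(Z-z)+o_p(1)$. For $Z$ in a small neighborhood of $z$, the right side is as small as we wish, up to $o_p(1)$, and $|\nu_Z-\nu_z|<\epsilon/2$. Finitely many such neighborhoods cover any compact set. This proves Theorem~\ref{thm:light}.

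\medskip\noindent
\emph{Proof of Corollary~\ref{cor:ci}.} Under $\hat g$ and given $(\beta,\tau)$, $\theta_i$ is normal with variance $\tau^2D_i/(\tau^2+D_i)$. Among intervals of a given length, the centered one has the largest normal probability. The lower bound therefore follows from the concentration of $\tau^2$.

For $f$, put $r=\sqrt{\log m/m}$ and $\Omega=\prod_i\phi(y_i;0,D_i-r)/\phi(y_i;0,D_i)$. Then $\log\Omega=O_p(\log m)$ and
\[
E_0\Big[\Omega\int\prod_ie^{r\theta_i^2/(2D_i^2)}\ell_i(\theta_i)\,d\Pi\Big]=1 .
\]
The inequalities of Markov and Jensen, with \eqref{L}, give
\[
r\sum_iE_f[\theta_i^2]/(2D_i^2)\le L-\log\Omega+O_p(1)=O_p(\log m).
\]
Thus $m^{-1}\sum_iE_f[\theta_i^2]=O_p(r)$. By the inequalities of Chebyshev and Cauchy--Schwarz, the average interval length is $O_p(\sqrt r)$.

\section*{Appendix A6: Proof of Theorem~\ref{thm:heavy}}

By \eqref{L}, $L=o_p(k)$. Put $\ep=k/m$. Let $M^2=\frac{2\alpha}{\alpha+2}\log m$ if $\alpha>2$, and $M^2=\log m$ otherwise. In all cases $e^{-M^2/2}=\ep^{1+o(1)}$. We use the cutoffs $M_i=\rho M\sqrt{D_i}$, with a fixed $\rho<1$ for the upper bound and a fixed $\rho>1$ for the lower bound.

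\medskip\noindent
\emph{Step 1: the means.} Let $\eta_i=\delta\{a_i^\top t+o(1)\}$. Then $\eta_iM_i\to0$ if $\alpha\ge2$, and $\eta_iM_i$ is bounded if $\alpha<2$. Uniformly over $i$ and bounded $\tau>0$, we have $P(|v|>M_i)\sim c_\xi(\tau/M_i)^\alpha$ and
\begin{equation}\label{means}
E_v[\cosh(\eta_iv)-1;|v|\le M_i]=
\begin{cases}
\frac12\eta_i^2\tau^2\{1+o(1)\},&\alpha>2,\\
c_\xi\eta_i^2\tau^2\log(M_i/\tau)\{1+o(1)\},&\alpha=2,\\
c_\xi(\tau/M_i)^\alpha\{\psi_\alpha(\eta_iM_i)+o(1)\},&\alpha<2.
\end{cases}
\end{equation}
The second line uses $E[\xi^2;|\xi|\le x]\sim2c_\xi\log x$. For the third, put $z=\eta_iM_i$ and write the left side as
\[
\int_0^1z\sinh(zx)\{P(|v|>xM_i)-P(|v|>M_i)\}\,dx .
\]
Dominated convergence applies because $\sup_{x>0}x^\alpha P(|\xi|>x)<\infty$.

Put $H_2(t)=\|t\|^2/4-\av{D^{-1}}$, and define
\begin{align*}
\alpha>2:\quad&\nu=k\tau^2/\rho^2,&F_\nu(t)&=\nu\|t\|^2/2-\kappa_\alpha\nu^{\alpha/2}/\alpha;\\
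\alpha\le2:\quad&\nu=c_\xi\{\tau/(\rho M)\}^\alpha/\ep,&F_\nu(t)&=\nu H_\alpha(t).
\end{align*}
For fixed $\nu>0$, \eqref{means} gives
\begin{equation}\label{lim}
k^{-1}\sum_i\Psi_i(\eta_i)\to F_\nu(\rho t).
\end{equation}
When $\alpha=2$, this uses $\tau\asymp m^{-1/4}$, so that $\log(M_i/\tau)\sim\frac14\log m$. Each $F_\nu$ is convex and grows at least quadratically. Furthermore,
\begin{equation}\label{mm}
\inf_{\nu>0}\sup_{t\in\T}\{t^\top z-F_\nu(t)\}
=\sup_{t\in\T}\inf_{\nu>0}\{t^\top z-F_\nu(t)\}=\varphi_\alpha(z).
\end{equation}
Both sides vanish if $Q(z)=0$. Otherwise, for $\alpha>2$ there is a saddle point with $\nu^{1+\alpha/2}=Q(z)/\kappa_\alpha$ and $\|t\|=\sqrt{Q(z)}/\nu$. For $\alpha\le2$, \eqref{mm} is Lagrange duality for the constraint $H_\alpha(t)\le0$, which is strictly feasible at $t=0$. In that case the second supremum may be restricted to $H_\alpha(t)<0$.

\medskip\noindent
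\emph{Step 2: upper bound.} Fix $\rho\in(0,1)$ and $\nu>0$, so that $\tau^\alpha=\ep^{1+o(1)}$. Let $T_1,T_2,T_3$ be the three terms in \eqref{split}, and put $b=1-\rho^2$. By \eqref{norms} and Minkowski's inequality,
\begin{align*}
E_0[T_1^2]&=O\big(E_v[v^2;|v|\le1]^2\big)\le\ep^{\min(2,4/\alpha)+o(1)},\\
E_0[|T_2|^{1+b}]&=O\big(\{\tau^\alpha e^{b\rho^2M^2/2}\}^{1+b}\big)
=\ep^{(1-b+b^2)(1+b)+o(1)}=\ep^{1+b^3+o(1)}.
\end{align*}
Also $T_3^2=O(\ep^2)$. Since $\alpha<4$, all three quantities are $o(\ep)$.

Let $\Upsilon(x)=\min(|x|,x^2)$. We have $\Upsilon(x)\le|x|^{1+b}$ and $\Upsilon(T_1+T_2+T_3)\le9\sum_j\Upsilon(T_j)$. Hence $E_0[\Upsilon(R_i-1)]=o(\ep)$ uniformly in $i$. For $x\ge-1/2$, both $|\log(1+x)-x|$ and $\log^2(1+x)$ are at most a constant times $\Upsilon(x)$. So $\sum_i\log R_i$ has mean $\sum_i\Psi_i(\eta_i)+o(k)$ and variance $o(k)$.

By \eqref{lim}, Lemma~\ref{lem:lower} applies with $F(t)=F_\nu(\rho t)$. Covering and \eqref{mm} give $\K/k\le\varphi_\alpha(Z/\rho)+o_p(1)$. Now let $\rho\uparrow1$.

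\medskip\noindent
\emph{Step 3: lower bound.} Fix $1<\rho'<\rho$ and $t\in\T$, and take $h$ as in \eqref{proj}. Apply Lemma~\ref{lem:first} with $q<P(\xi\ne0)$, so that $\tau$ is bounded on $\G$, and with
\[
\omega_i(y)=\exp\Big\{-\frac{y^2}{2D_i}\,1\big(|y|>\rho'M\sqrt{D_i}\big)\Big\}.
\]
The nonnegative variable $-\log\Omega$ has mean $m\ep^{\rho'^2+o(1)}=o(k)$. Here $\chi_i(\theta)=E_0[\omega_i(\theta+y_i)]\le1$. For $|\theta|>\rho'M\sqrt{D_i}$,
\[
\chi_i(\theta)\le\exp\Big\{-\frac{(|\theta|-\rho'M\sqrt{D_i})^2}{2D_i}\Big\}
+\exp\Big(-\frac{\theta^2}{4D_i}\Big).
\]
Hence $e^{h_iv}\chi_i(x_i^\top\beta+v)=o(1)$ uniformly over $|v|>M_i$ and $|\beta|\le B$. By symmetry, the $i$th integral in Lemma~\ref{lem:first} is at most $1+\Psi_i(h_i)+o(1)P(|v|>M_i)$. Therefore
\begin{equation}\label{last}
\log N(h(t))\le\sup_\tau\sum_i\{\Psi_i(h_i)+o(1)P(|v|>M_i)\}+o_p(k),
\end{equation}
where $\tau$ ranges over a bounded interval containing zero.

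If $\alpha>2$, the uniform estimates \eqref{means} bound the supremum by $k\{\sup_\nu F_\nu(\rho t)+o(1)\}$.

If $\alpha<2$ and $H_\alpha(\rho t)<0$, the sum equals $k\nu\{H_\alpha(\rho t)+o(1)\}$ uniformly in $\tau$. It is therefore eventually nonpositive.

If $\alpha=2$ and $H_2(\rho t)<0$, fix a small $\epsilon>0$. For $\tau\ge m^{-1/4-\epsilon}$ we have $\log(M_i/\tau)\le(1/4+2\epsilon)\log m$, so the sum is at most
\[
k\nu\big\{(1+8\epsilon)\|\rho t\|^2/4-\av{D^{-1}}+o(1)\big\}\le0 .
\]
For smaller $\tau$, the sum is at most $O\{m\tau^2\log(M/\tau)\}=o(k)$.

In each of these cases, \eqref{last} gives $k^{-1}\log N(h(t))\le\sup_\nu F_\nu(\rho t)+o_p(1)$. By \eqref{dual2}, \eqref{mm} and covering, $\K/k\ge\varphi_\alpha(Z/\rho)-o_p(1)$. Letting $\rho\downarrow1$ completes the proof.

\end{document}
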